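\documentclass{article}
\usepackage{amsmath,amssymb}

\def\rar{\rightarrow}
\def\lrar{\leftrightarrow}
\def\HHT{\mathbf{HHT}}
\def\cH{\mathcal{H}}
\def\ff{\mathfrak{f}}
\def\ov{\overline}
\def\ck{\omega_1^{\mathrm{CK}}}
\newcommand{\stmt}[2]{\par\medskip\noindent{\bf #1.} {\sl #2}\par\medskip}
\newcommand{\pf}{\par\noindent{\bf Proof.} }
\newcommand{\epf}{\hfill$\Box$\par\medskip}
\newcommand{\ex}[1]{\par\medskip\noindent{\bf Example #1.} }

\title{\bf Proving All HT-Valid Infinitary Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Strong equivalence of answer set programs can be established by showing
that an infinitary propositional formula is valid in the logic of
here-and-there (HT-valid). Harrison, Lifschitz and Michael showed that
infinitary instances of first-order theorems of certain finite deductive
systems are HT-valid. We extend their definition of an instance to
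quantifiers over functions and show that the method then becomes complete.
There are two fixed theorems of their second-order system such that an
infinitary formula, of finite rank and any cardinality, is HT-valid if and
only if it follows from instances of these two by one application of modus
ponens. First-order instances do not suffice for this. We determine exactly
which formulas can be obtained, by modus ponens and by regrouping
conjunctions and disjunctions, from instances of first-order theorems of
their systems. Without the domain closure axiom, these are the formulas
with a cut-free tableau proof of finite height. When that axiom is allowed,
the bound on the height becomes the proof-theoretic ordinal of second-order
arithmetic.
\end{abstract}

\section{Introduction}

Rules of answer set programs can be understood as shorthand for infinitary
propositional formulas of finite rank (Truszczynski 2012; Gebser et
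al.~2015). Two such formulas are strongly equivalent exactly when the
equivalence between them is HT-valid, that is, valid in the logic of
here-and-there (Harrison et al.~2017). That paper gives a complete deductive
system for HT-validity, but some of its rules have infinitely many premises.

Harrison, Lifschitz and Michael (2016) proposed a way to avoid infinite
proofs. Consider the formula
$$\bigwedge_{\alpha}(A_\alpha\rar B)\rar
\Big(\bigvee_{\alpha}A_\alpha\rar B\Big).$$
It is an ``instance'' of
$$\forall x(P(x)\rar Q)\rar(\exists xP(x)\rar Q),$$
obtained by expanding the quantifiers and substituting infinitary formulas
for ground atoms. By their main theorem, instances of first-order formulas
provable in a system called $\HHT$ are HT-valid. The same holds for its
second-order extension $\HHT^2$, and for $\HHT^2$ with the domain closure
axiom DCA.

This is a sufficient condition. Is every HT-valid formula within the reach
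of such finite proofs? If not, which formulas are?

Later work on strong equivalence has a different focus. Lifschitz (2021)
describes a sound system that includes arithmetic. Fandinno and Lifschitz
(2023, 2025) prove completeness theorems for first-order translations of
programs in specific languages, using rules with infinitely many premises.

In this paper we answer both questions. We extend the definition of an
instance to quantifiers over functions, and show that an infinitary formula
is HT-valid {\sl if and only if} it follows by one application of modus
ponens from instances of two fixed theorems of $\HHT^2$. No new axioms are
needed. The substitutions, and the sets of object constants over which the
quantifiers are expanded, depend on the formula and are in general infinite.

We also find the exact scope of the first-order instances used by Harrison
et al.~(2016). Call the least height of a cut-free tableau proof of a
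formula its {\sl depth}. If instances may be combined by modus ponens and by
regrouping conjunctions and disjunctions, then first-order theorems of
$\HHT$, or of $\HHT^2$, give exactly the formulas of finite depth. Allowing
DCA gives exactly the formulas whose depth is below the proof-theoretic
ordinal of second-order arithmetic. No sound choice of first-order formulas
gives all HT-valid formulas.

Several ingredients of the proofs are classical. Establishing completeness
by reasoning over all truth assignments is the method of Kalm\'ar (1935),
applied to infinitary formulas by Harrison et al.~(2015, 2017). Our use of
the axiom of choice resembles the use of Chang's distributive laws by Karp
(1964). These systems have rules with infinitely many premises. Depth is an
analogue of truth complexity in ordinal analysis, where the relation between
that measure and provable well-orderings is well known (Pohlers 2009). Our
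estimates of depth adapt standard arguments from that area. The new point
is the converse: every formula of small depth, whether or not it is
countable or definable, can be recovered from first-order theorems.

Sections~\ref{sec:ht} and~\ref{sec:inst} review infinitary formulas and
define instances, and Section~\ref{sec:mt} states the main theorem. Its
counterparts for first-order instances are stated in Sections~\ref{sec:fo}
and~\ref{sec:dca}. Proofs are given in Sections~\ref{sec:proof}
and~\ref{sec:proofs}.

\section{Infinitary Logic of Here-and-There}\label{sec:ht}

The first two subsections recall definitions used by Harrison et al.~(2016).

\subsection{Infinitary Formulas}

Let $\sigma$ be a set of propositional atoms. {\sl Infinitary formulas} over
$\sigma$ are built from atoms by forming implications $A\rar B$, conjunctions
$\cH^\land$ and disjunctions $\cH^\lor$, where $\cH$ is a set of formulas.
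The {\sl rank} of a formula is the least nonnegative integer exceeding the
ranks of its immediate subformulas. Thus $\cH$ may have any cardinality, but
it must be {\sl bounded}: the ranks of its members must have a finite upper
bound.

We write $A\land B$ for $\{A,B\}^\land$, $A\lor B$ for $\{A,B\}^\lor$,
$\top$ for $\emptyset^\land$, $\bot$ for $\emptyset^\lor$, and $\neg A$ for
$A\rar\bot$. The expression $\bigwedge_iA_i$ stands for the conjunction of
the set of all $A_i$, and similarly for $\bigvee$. Order and repetitions are
therefore immaterial. In particular, $A\lor B$ and $B\lor A$ are the same
formula.

\subsection{HT-Interpretations}

There are two {\sl worlds}, $h<t$. An {\sl HT-interpretation} $I$ consists
of sets $I^h\subseteq I^t\subseteq\sigma$. An atom is true at a world $w$ if
it belongs to $I^w$. Conjunctions and disjunctions are evaluated at each
world classically. An implication $A\rar B$ is true at $w$ if $B$ is true at
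every world $w'\geq w$ at which $A$ is true. A formula true at $h$ is also
true at $t$. A formula is {\sl HT-valid} if it is true at $h$ in every
HT-interpretation.

\subsection{Signed Formulas}

A {\sl signed formula} is an expression $+_wA$ or $-_wA$. The first is true
in $I$ if $A$ is true at $w$, and the second is true otherwise. By $\ov S$
we denote $S$ with $+$ and $-$ interchanged. Signed formulas of the
following three kinds are called {\sl existential}, and each has a set of
{\sl cases}:
$$
\begin{array}{ll}
S&\hbox{cases of }S\\ \hline
+_w\cH^\lor&\{+_wA\}\hbox{ for }A\in\cH\\
-_w\cH^\land&\{-_wA\}\hbox{ for }A\in\cH\\
-_w(A\rar B)\qquad&\{+_{w'}A,\ -_{w'}B\}\hbox{ for }w'\geq w.
\end{array}
$$
An existential signed formula is true iff all members of one of its cases
are true. If $S$ is not a signed atom then exactly one of $S$, $\ov S$ is
existential.

\section{Substitutions and Instances}\label{sec:inst}

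Let $\Sigma$ be a first-order signature with at least one object constant,
and let $\mathcal U$ be the set of its ground terms. Object constants count
as function constants of arity~0. A {\sl substitution} $\psi$ assigns an
infinitary formula to each ground atom $P(\alpha_1,\dots,\alpha_n)$, and is
required to have a bounded range. The {\sl instance} $\psi F$ of a closed
first-order formula $F$ is defined by Harrison et al.~(2016) as follows:
\begin{itemize}
\item $\psi$ preserves $\bot$ and commutes with $\land$, $\lor$, $\rar$;
\item $\psi(\alpha=\beta)$ is $\top$ if the terms $\alpha$, $\beta$
coincide, and $\bot$ if they do not;
\item $\psi\forall xF(x)$ is $\bigwedge_{\alpha\in\mathcal U}\psi F(\alpha)$,
and $\psi\exists xF(x)$ is $\bigvee_{\alpha\in\mathcal U}\psi F(\alpha)$.
\end{itemize}

They also allow some unary predicate constants to be declared
{\sl restrictors}. A substitution must map atoms that begin with a restrictor
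to $\top$ or $\bot$. A quantifier may then bind a list
$(x_1\!:\!R_1,\dots,x_n\!:\!R_n)$, and it is expanded over the tuples such
that $\psi R_i(\alpha_i)=\top$ for all $i$. For the purposes of provability
and satisfaction, it is an abbreviation for quantifiers relativized to
$R_1(x_1)\land\dots\land R_n(x_n)$.

We extend the definition to closed formulas with quantified function
variables. Every function $\ff:\mathcal U^n\to\mathcal U$ is allowed to
serve as a name for itself, and such names are evaluated before $\psi$ is
applied to an atomic formula. One clause is added:
\begin{itemize}
\item $\psi\forall fF(f)$ is $\bigwedge_\ff\psi F(\ff)$, and
$\psi\exists fF(f)$ is $\bigvee_\ff\psi F(\ff)$, where $\ff$ ranges over the
functions on $\mathcal U$ of the same arity as $f$.
\end{itemize}
Unless a signature is specified, an instance of $F$ may be formed over any
signature that includes the symbols of $F$.

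\section{Main Theorem}\label{sec:mt}

The system $\HHT$ extends first-order intuitionistic logic with equality by
\begin{equation}\label{ax}
F\lor(F\rar F')\lor\neg F',\qquad
\exists x(F\rar\forall xF),\qquad
x=y\lor x\neq y,
\end{equation}
and by Clark's equality axioms. These are quantifier-free formulas saying
that function constants denote injections with pairwise disjoint ranges, and
that no term properly containing $x$ equals $x$. The system $\HHT^2$ adds
predicate and function variables with their quantifier postulates, the
comprehension schema $\exists p\forall\mathbf x(p(\mathbf x)\lrar F)$, where
$p$ is not free in $F$, and the axiom of choice
$$\forall\mathbf x\exists y\,p(\mathbf x,y)\rar
\exists f\forall\mathbf x\,p(\mathbf x,f(\mathbf x)).$$

\stmt{Main Theorem}{(a) If a closed formula without predicate variables is
provable in $\HHT^2$ then all its instances are HT-valid.

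\noindent(b) There exist a closed theorem $K_1$ of $\HHT^2$, whose only
second-order quantifier binds a unary function variable, and a closed
first-order theorem $K_2$ of $\HHT$, with the following property. An
infinitary formula $G$ is HT-valid if and only if there is an instance $A$
of $K_1$ such that $A\rar G$ is an instance of $K_2$.}

Thus every HT-valid formula $G$ has a three-line proof
$$A,\qquad A\rar G,\qquad G$$
from two axiom schemas. The formulas $K_1$ and $K_2$ contain no restrictors,
and they depend neither on $\sigma$ nor on the rank of $G$.

\ex1 For any non-empty set $U$ and any bounded family $(A_{\alpha\beta})$,
the distributive law
$$\bigwedge_{\alpha\in U}\bigvee_{\beta\in U}A_{\alpha\beta}\rar
\bigvee_{\ff:U\to U}\ \bigwedge_{\alpha\in U}A_{\alpha\,\ff(\alpha)}$$
is HT-valid by part~(a), because it is an instance of
\begin{equation}\label{ac}
\forall x\exists yP(x,y)\rar\exists f\forall xP(x,f(x)).
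\end{equation}
The formula $K_1$ is the conjunction of~(\ref{ac}) with a theorem of $\HHT$.

\ex2 Harrison et al.~(2016, Section~8) point out that an infinite
conjunction whose terms alternate between the forms
$\neg\neg A_i\lor\neg A_i$ and $A_i\rar A_i$ has to be rewritten before
their theorem can be applied. Part~(b) applies to it as it stands.

\section{Excluding Function Quantifiers}\label{sec:fo}

We turn now to instances of first-order formulas. The rewriting mentioned
in Example~2 will be allowed, and we begin by making it precise.

The {\sl flattening} $A^\flat$ of $A$ is defined recursively. Atoms are
unchanged, and $(A\rar B)^\flat$ is $A^\flat\rar B^\flat$. To flatten
$\cH^\land$, flatten the members of $\cH$, and replace each resulting
conjunction by its members. If the set $\mathcal K$ so obtained is a
singleton then $(\cH^\land)^\flat$ is its element; otherwise it is
$\mathcal K^\land$. Disjunctions are treated dually. We call $B$ a
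{\sl regrouping} of $A$, and write $A\approx B$, if $A^\flat=B^\flat$. This
relation is a congruence, and it preserves truth at each world. It
identifies a nested conjunction with the conjunction of all its terms, and
$\{A\}^\land$ with $A$; similarly for disjunctions.

An infinitary formula is {\sl derivable} from a class of closed formulas if
it can be obtained from instances of members of that class by finitely many
applications of regrouping and modus ponens. Different instances may use
different first-order signatures, and restrictors are allowed.

To describe derivable formulas we use an infinitary tableau calculus; for
finite tableaux for the logic of here-and-there, see Pearce et al.~(2000). A
{\sl clash} is a pair $+_wp$, $-_{w'}p$, where $p$ is an atom and
$w\leq w'$. For an ordinal $\xi$, a finite set $\Gamma$ of signed formulas
is {\sl $\xi$-refutable} if it contains a clash, or if there is an
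existential $S$ for which one of the following holds:
\begin{itemize}
\item[(E)] $S\in\Gamma$, and for every case $C$ of $S$, the set
$\Gamma\cup C$ is $\eta$-refutable for some $\eta<\xi$;
\item[(U)] $\ov S\in\Gamma$, and $S$ has a case $C$ such that for every
$T\in C$, the set $\Gamma\cup\{\ov T\}$ is $\eta$-refutable for some
$\eta<\xi$.
\end{itemize}
The larger sets are the {\sl premises} of the rule, and $S$ in (E), or
$\ov S$ in (U), is its {\sl principal formula}. Rule (E) has no premises
when $S$ is $+_w\bot$ or $-_w\top$. Refutability is preserved when $\Gamma$
or $\xi$ is increased, and the members of a refutable set cannot all be
true.

The {\sl depth} $d(G)$ is the least $\xi$ such that $\{-_hG\}$ is
$\xi$-refutable, or $\infty$ if there is no such $\xi$.

\stmt{Main Theorem for First-Order Instances}{For any infinitary formula
$G$, the following conditions are equivalent:
\begin{itemize}
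\item[(i)] $G$ is a regrouping of an instance of a theorem of $\HHT$ without
restrictors;
\item[(ii)] $G$ is derivable from first-order theorems of $\HHT^2$;
\item[(iii)] $d(G)$ is finite.
\end{itemize}}

So once regrouping is allowed, restrictors, modus ponens and the
second-order postulates of $\HHT^2$ add nothing to what first-order
instances can establish.

\section{Including Domain Closure}\label{sec:dca}

For a signature with finitely many function constants, DCA is the
second-order axiom saying that a predicate closed under all function
constants holds everywhere. Instances of theorems of $\HHT^2+{}$DCA are
formed over the signature for which DCA is stated.

Let $\mathbf Z_2$ be classical second-order arithmetic with full
comprehension. Its {\sl proof-theoretic ordinal} $\zeta$ is the supremum of
the order types of the primitive recursive relations that $\mathbf Z_2$
proves to be well-orderings of the natural numbers. By $\ck$ we denote the
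least nonrecursive ordinal. We use the standard facts that $\zeta<\ck$ and
that both ordinals satisfy $\omega^\lambda=\lambda$ (see Rathjen 1999;
Pohlers 2009).

\stmt{Main Theorem for $\HHT^2+{}$DCA}{An infinitary formula $G$ is
derivable from first-order theorems of $\HHT^2$ and of $\HHT^2+{}$DCA if
and only if $d(G)<\zeta$.}

One may try to go further by adding other axioms. Call a closed first-order
formula {\sl sound} over $\Sigma$ if all its instances over $\Sigma$, for
every $\sigma$, are HT-valid. In derivations, such a formula is instantiated
over a signature for which it is sound.

\stmt{Main Theorem for Sound Formulas}{(a) An infinitary formula $G$ is
derivable from theorems of $\HHT$ and first-order formulas sound over
countable signatures if and only if $d(G)<\ck$.

\noindent(b) For a sufficiently large $\sigma$, some HT-valid formula is not
derivable from sound first-order formulas, even if signatures of all
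cardinalities are allowed.}

Part~(b) shows that $K_1$ in the main theorem cannot be made first-order.

\ex3 The three bounds $\omega$, $\zeta$, $\ck$ define different classes of
formulas. For an ordinal $\xi>0$, let
$$L_\beta=\bigwedge_{\gamma<\beta}p_\gamma,\qquad
\Pi=\bigwedge_{\beta<\omega\cdot\xi}(L_\beta\rar p_\beta),\qquad
W_\xi=\Pi\rar L_{\omega\cdot\xi}.$$
The formula $W_\xi$ has rank 4 and expresses transfinite induction. As in
the boundedness theorem of ordinal analysis, we have
$$\xi\leq d(W_\xi)\leq\omega\cdot\xi+1.$$

For the upper bound, note that $\{+_w\Pi,-_wL_\beta\}$ is
$3\cdot\beta$-refutable, by induction on $\beta$: apply (E) once and (U)
twice. It remains to observe that $3\cdot\omega\cdot\xi=\omega\cdot\xi$.

For the lower bound, let $\eta\leq\xi$. Call a finite set {\sl $\eta$-good}
if it has no clash and each of its members is $-_hW_\xi$, $+_t\Pi$,
$+_t(L_\beta\rar p_\beta)$ or $+_tp_\beta$, or else is $-_tL_\beta$ or
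$-_tp_\beta$ with $\beta\geq\omega\cdot\eta$. If $\delta<\eta$ then every
rule applied to an $\eta$-good set has a $\delta$-good premise:
\begin{itemize}
\item for $-_hW_\xi$, take the case at $t$, and for $+_t\Pi$, take the only
premise;
\item for $+_t(L_\beta\rar p_\beta)$, take $-_tL_\beta$ if
$\beta\geq\omega\cdot\eta$, and $+_tp_\beta$ otherwise;
\item for $-_tL_\beta$, take $-_tp_\gamma$ such that
$\omega\cdot\delta\leq\gamma<\omega\cdot\delta+\omega$ and $+_tp_\gamma$ is
not in the set.
\end{itemize}
By induction on $\delta$, no $\eta$-good set is $\delta$-refutable for
$\delta<\eta$. The set $\{-_hW_\xi\}$ is $\xi$-good, and the bound follows.

Consequently $W_\omega$ is derivable from first-order theorems when DCA is
allowed, but not without it. The formula $W_\zeta$ is derivable from sound
first-order formulas, but not from first-order theorems of the three systems
of Harrison et al.~(2016). Both formulas are countable.

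\section{Proof of Main Theorem}\label{sec:proof}

Part~(a) is proved as in the first-order case. For part~(b), we use the
axiom of choice to guess truth values for all subformulas of $G$. If $G$ is
HT-valid then every guess either makes $G$ true or violates a truth
condition, and these violations have only finitely many forms.

A {\sl first-order HT-interpretation} consists of a non-empty universe, a
function for each function constant, and relations $P^h\subseteq P^t$ for
each predicate constant. Equality is identity, and connectives are
interpreted as in Section~\ref{sec:ht}. At both worlds, quantifiers range
over the universe, over all functions on it, or over all such pairs of
relations. The interpretation is {\sl total} if $P^h=P^t$ for every $P$.
Replacing each $P^h$ by $P^t$ gives a total interpretation, in which the
formulas true at either world are those originally true at $t$. An
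interpretation is {\sl Herbrand} if its universe and functions form the
algebra of ground terms. We use two known results.

\stmt{Completeness Theorem {\rm(Lifschitz et al.~2007)}}{A first-order
sentence true at $h$ in all first-order HT-interpretations is provable in
intuitionistic logic with equality extended by~(\ref{ax}).}

\stmt{Soundness Lemma {\rm(Harrison et al.~2016)}}{Closed theorems of
$\HHT^2$, and of $\HHT^2+{}$DCA when DCA is defined, are true at $h$ in all
Herbrand HT-interpretations.}

The next lemma extends the Lifting Lemma of the latter paper to function
quantifiers.

\stmt{Lifting Lemma}{Given $I$ and $\psi$, let $J$ be the Herbrand
HT-interpretation in which a ground atom is true at $w$ iff its image under
$\psi$ is true at $w$ in $I$. Then a closed formula $F$ without predicate
variables is true at $w$ in $J$ iff $\psi F$ is true at $w$ in $I$.}

\pf Use induction on the number of connectives and quantifiers in $F$,
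allowing names of functions. For atomic formulas, the names are evaluated in
the same way on both sides. The clauses for connectives agree. A quantifier
over objects or functions ranges in $J$ over the index set of the
corresponding conjunction or disjunction. The same is true for restricted
quantifiers, because $R(\alpha)$ is true in $J$, at either world, iff
$\psi R(\alpha)=\top$.\epf

Part~(a) follows from these two lemmas. Since modus ponens preserves
HT-validity, so does the ``if'' direction of part~(b).

For the other direction, consider an infinitary formula $G$. A
{\sl conflict} is a set of signed subformulas of $G$ of one of the following
forms:
\begin{itemize}
\item[(c1)] $\{+_hG\}$;
\item[(c2)] $\{+_hp,-_tp\}$, where $p$ is an atom;
\item[(c3)] $\{\ov S\}\cup C$, where $S$ is existential and $C$ is a case
of $S$;
\item[(c4)] $\{S\}\cup\{\ov{T_C}:C\hbox{ is a case of }S\}$, where $S$ is
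existential and $T_C\in C$ for each $C$.
\end{itemize}
We represent signed formulas by formulas, using implication to $G$ as a
negation:
$$[+_hB]=B,\qquad[-_hB]=B\rar G,\qquad
[-_tB]=\neg B,\qquad[+_tB]=\neg B\rar G.$$

\stmt{Conflict Lemma}{If $G$ is HT-valid, and a set $X$ contains at least
one of $S$, $\ov S$ for every signed subformula $S$ of $G$, then $X$
includes a conflict.}

\pf We may assume that $X$ consists of exactly one member of each pair.
Suppose it includes no conflict, and let $I^w=\{p:+_wp\in X\}$. Since (c2)
is excluded, $I$ is an HT-interpretation. We show by induction on rank that
all members of $X$ are true in $I$. For signed atoms this is clear. Let $S$
be existential. If $S\in X$ then some case of $S$ is included in $X$,
because (c4) is excluded; hence $S$ is true. If $\ov S\in X$ then every case
of $S$ has a member $T$ with $\ov T\in X$, because (c3) is excluded; hence
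$S$ is false. Finally, $-_hG\in X$ because (c1) is excluded. This
contradicts the HT-validity of $G$.\epf

\stmt{Pattern Lemma}{There are finitely many closed first-order formulas
$E_j$, independent of $G$, such that each $E_j\rar Q$ is provable in $\HHT$
and the following holds. For every conflict $Y$ there are a non-empty
$Y_0\subseteq Y$ and $S_Y,S'_Y\in Y$ for which
$$E_Y=\{[T]:T\in Y_0\}^\land\land([S_Y]\land[S'_Y])$$
is an instance of some $E_j$ under a substitution that maps the
propositional constant $Q$ to $G$. The instance can be formed over any set
of object constants that contains a fixed constant $a$ and is at least as
large as the set of subformulas of $G$.}

\pf Write $Y$ as $Y_0\cup\{S_Y,S'_Y\}$ in the following way. If $Y$ has the
form (c4), and $S$ is $+_w\cH^\lor$ or $-_w\cH^\land$ with
$\cH\neq\emptyset$, take $S_Y=S'_Y=S$ and let $Y_0$ consist of the other
members. Every other conflict has at most three members, and we take $Y_0$
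to be a singleton, repeating members if necessary.

Now form a first-order formula $\forall xL\land(L'\land L'')$, where $L$,
$L'$, $L''$ are obtained from $[T]$ ($T\in Y_0$), $[S_Y]$, $[S'_Y]$. Write
$Q$ for the $G$ introduced by the brackets, and replace the formulas under
the signs as follows.
\begin{itemize}
\item In (c1), replace $G$ by $Q$. In (c2), replace $p$ by a propositional
constant $P_0$.
\item If $S$ is a signed implication, replace its antecedent, its consequent
and the implication itself by $P_1$, $P_2$ and $P_1\rar P_2$.
\item If $S$ is $+_w\bot$ or $-_w\top$, use the formula $\bot$ or $a=a$.
\item Otherwise, replace $\cH^\lor$ by $\exists yP_3(y)$, or $\cH^\land$ by
$\forall yP_3(y)$. In (c3), replace the selected member of $\cH$ by
$P_3(a)$. In (c4), replace the members of $\cH$ by $P_3(x)$.
\end{itemize}
Only finitely many formulas $E_j$ arise in this way. The formula $E_Y$ is an
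instance of the corresponding $E_j$. In the last item, this is achieved by
letting $\psi P_3(\alpha)$ range over $\cH$, with the selected member
assigned to $a$ in the case of (c3).

Suppose that, in some first-order HT-interpretation, $E_j$ is true and $Q$
is false at some world. If $Q$ is false at $t$, pass to the total
interpretation. We obtain an interpretation in which $E_j$ is true at $h$,
$Q$ is false at $h$, and either $Q$ is true at $t$ or the interpretation is
total. In either situation, $F\rar Q$ is true at $h$ iff $F$ is false
at~$h$. Also, $\neg F$ is true at $h$ iff $F$ is false at $t$. So each
bracketed formula is true at $h$ exactly when the signed formula inside it
is true. But the signed formulas in $E_j$ cannot all be true, for all $x$.
In (c1) they assert $Q$ at $h$, in (c2) they contradict
$P_0^h\subseteq P_0^t$, and in (c3) and (c4) they contradict the truth
condition for the formula replacing that of $S$. By the Completeness
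Theorem, $E_j\rar Q$ is provable.\epf

We can now define $K_1$ and $K_2$. Repeat some of the formulas $E_j$ so that
their number is $2^m$ for some $m$. Rename predicate constants so that these
formulas share none except $Q$, and so that none is the $P$ of~(\ref{ac}).
Give each predicate constant in them other than $Q$ an additional argument
$z$. Let $E(z)$ be the disjunction of the resulting formulas, parenthesized
as a complete binary tree of height $m$. Then $K_1$ is
$$\big(\forall x\exists yP(x,y)\rar\exists f\forall xP(x,f(x))\big)
\land\forall z(E(z)\rar Q).$$
The first conjunctive term follows from the axiom of choice. The second is
provable by the Pattern Lemma, since a proof remains correct when a new
variable is added as an argument.

Next, let $g$ be a unary function constant, $b$ an object constant, and
$E'(z)$ the formula
$$\Big(\cdots\Big(\big(\forall xM(z,g(x))\land(M(z,a)\land M(z,b))\big)
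\lor N_1(z)\Big)\lor\cdots\Big)\lor N_m(z).$$
Then $K_2$ is
$$\Big(\big(\forall x(P'(x)\lor(P'(x)\rar Q))\rar\exists z\forall xM(z,x)\big)
\land\forall z(E'(z)\rar Q)\Big)\rar Q.$$
To see that $K_2$ is provable, suppose that its antecedent is true at a
world where $Q$ is false. Let $u$ be the greatest world where $Q$ is false.
At $u$, the antecedent is true, and so is
$\forall x(P'(x)\lor(P'(x)\rar Q))$. Hence $\forall xM(z,x)$ holds at $u$
for some $z$. Then $E'(z)$ and $Q$ hold at $u$, which is a contradiction.
The Completeness Theorem applies.

Assume that $G$ is HT-valid. We will find substitutions $\psi_1$, $\psi_2$
such that $\psi_2K_2$ is $\psi_1K_1\rar G$.

\medskip\noindent{\sl The first substitution.} Let the function constants of
the signature be an infinite set $U$ of object constants that contains $a$
and is at least as large as the power set of the set of signed subformulas
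of $G$. Let $\mathcal B$ consist of the subformulas of $G$ and their
negations. Choose a map $\alpha\mapsto B_\alpha$ from $U$ onto $\mathcal B$,
and put
$$\psi_1Q=G,\qquad\psi_1P(\alpha,a)=B_\alpha,\qquad
\psi_1P(\alpha,\beta)=B_\alpha\rar G\quad(\beta\neq a).$$
For $\ff:U\to U$, let $\cH_\ff=\{\psi_1P(\alpha,\ff(\alpha)):\alpha\in U\}$.
This set contains $B$ or $B\rar G$ for each $B\in\mathcal B$. Hence it
contains $[S]$ or $[\ov S]$ for each signed subformula $S$. By the Conflict
Lemma, we can choose a conflict $Y(\ff)$ such that
\begin{equation}\label{sub}
[T]\in\cH_\ff\quad\hbox{for all }T\in Y(\ff).
\end{equation}

For each conflict $Y$, the Pattern Lemma gives values for the predicates of
one leaf of the tree $E$ that turn this leaf into $E_Y$. Map the atoms of the
other leaves to $G$, and call the resulting instance of the whole tree
$D_Y$. Since infinitary disjunction is unordered,
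\begin{equation}\label{tree}
D_Y=(\cdots(E_Y\lor D_{Y,1})\lor\cdots)\lor D_{Y,m},
\end{equation}
where the $D_{Y,i}$ are the instances of the subtrees branching off the path
from that leaf to the root. Map $U$ onto the set of the conflicts $Y(\ff)$.
If $\alpha$ is mapped to $Y$, use these values for the atoms with the
additional argument $\alpha$, so that $\psi_1E(\alpha)=D_Y$. Then
$\psi_1K_1$ is
\begin{equation}\label{A}
\Big(\bigwedge_{B\in\mathcal B}(B\lor(B\rar G))\rar\bigvee_\ff\cH_\ff^\land\Big)
\land\bigwedge_\ff(D_{Y(\ff)}\rar G).
\end{equation}

\noindent{\sl The second substitution.} Let the function constants be $a$,
$b$, $g$, and a set $V$ of further object constants with $|V|\geq|U^U|$. Put
$\psi_2Q=G$, and let $\psi_2P'(\alpha)$ range over $\mathcal B$. Map the
ground terms onto $U^U$. If $\alpha$ is mapped to $\ff$ and $Y=Y(\ff)$,
choose the values so that
\begin{itemize}
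\item $\psi_2M(\alpha,\beta)$ ranges over $\cH_\ff$ as $\beta$ ranges over
$V$;
\item $\psi_2M(\alpha,g(\beta))$ ranges over $\{[T]:T\in Y_0\}$ as $\beta$
ranges over all ground terms;
\item $\psi_2M(\alpha,a)=[S_Y]$, $\psi_2M(\alpha,b)=[S'_Y]$, and
$\psi_2N_i(\alpha)=D_{Y,i}$.
\end{itemize}
By~(\ref{sub}), $\psi_2\forall xM(\alpha,x)$ is $\cH_\ff^\land$.
By~(\ref{tree}), $\psi_2E'(\alpha)$ is $D_Y$. Consequently the antecedent of
$\psi_2K_2$ is~(\ref{A}), and its consequent is $G$. The ranks of the values
of $\psi_1$ and $\psi_2$ exceed the rank of $G$ by at most a constant, so
both ranges are bounded. This completes the proof of the main theorem.

\section{Proofs of the Theorems on First-Order Instances}\label{sec:proofs}

In this section $\lambda$ is one of $\omega$, $\zeta$, $\ck$. If
$\xi<\lambda$ and $n$ is finite then $n+\xi+n<\lambda$ and $3^\xi<\lambda$.
After some lemmas on refutations, we show that derivable formulas have depth
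less than the appropriate $\lambda$, and then prove the converse.

\subsection{Properties of Refutations}

\stmt{Identity Lemma}{Let $A$ have rank $r$. If $w\leq w'$ then
$\{+_wA,-_{w'}A\}$ is $2r$-refutable. If $A$ contains no atoms and a signed
formula $S=\pm_wA$ is false, then $\{S\}$ is $r$-refutable.}

\pf Both claims are proved by induction on $r$. In the first, if $A$ is not
an atom, apply (E) to the existential member. Then apply (U) to the other,
selecting the same member of $\cH$ or the same world. In the second, if $S$
is existential then each of its cases has a false member, and we apply (E).
Otherwise $\ov S$ has a case whose members are all true, and we apply
(U).\epf

A {\sl cut} is the additional rule with conclusion $\Gamma$ and premises
$\Gamma\cup\{S\}$, $\Gamma\cup\{\ov S\}$. Write $\Gamma\vdash^\xi_r$ if
$\Gamma$ is $\xi$-refutable when cuts on formulas of rank less than $r$ are
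allowed. The following is the usual cut elimination argument (Tait 1968).

\stmt{Cut Lemma}{If $\Gamma\vdash^\xi_{r+1}$ then $\Gamma\vdash^{3^\xi}_r$.}

\pf First, if $C$ is a case of $S$ and $\Gamma\cup\{S\}\vdash^\xi_r$, then
$\Gamma\cup C\vdash^\xi_r$. This follows by induction on $\xi$: whenever $S$
is principal, keep only the premise for $C$.

Second, let $S$ have rank $r$ and be either existential or of the form
$+_wp$. We claim that
$$\hbox{if }\ \Gamma\cup\{S\}\vdash^\xi_r\ \hbox{ and }\
\Gamma\cup\{\ov S\}\vdash^\eta_r\ \hbox{ then }\
\Gamma\vdash^{\xi+2\cdot\eta}_r.$$
Use induction on $\eta$, and consider the last step of the second
refutation. If it does not use $\ov S$, apply the induction hypothesis to
its premises and repeat the step. If it is a clash of $\ov S=-_wp$ with
$+_vp\in\Gamma$, then $v\leq w$, and $+_vp$ can replace $S$ in every clash
of the first refutation. If it is (U) applied to $\ov S$ with a case $C$,
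then the induction hypothesis gives $\eta'<\eta$ such that
$\Gamma\cup\{\ov T\}\vdash^{\xi+2\cdot\eta'}_r$ for all $T\in C$. Also
$\Gamma\cup C\vdash^\xi_r$. At most two cuts on the members of $C$ prove
the claim.

The lemma follows by induction on $\xi$, because
$3^\eta+2\cdot3^\eta\leq3^{\eta+1}$.\epf

Thus cuts of bounded rank can be used in showing that a depth is less than
$\lambda$. They can also be used in showing that a family of sets is
{\sl uniformly refutable}, which means that all its members are
$n$-refutable for one finite $n$.

For bounded families $(A_i)$ and $(B_i)$, write $A_i\sim B_i$ if the sets
$\{+_wA_i,-_wB_i\}$ and $\{-_wA_i,+_wB_i\}$, for all $i$ and $w$, are
uniformly refutable. By the last two lemmas this is an equivalence relation,
and $A\sim B$ implies that $d(A)<\lambda$ iff $d(B)<\lambda$. The relation
is preserved by forming implications, and by forming conjunctions and
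disjunctions of subfamilies: apply (E) and then (U).

\stmt{Simplification Lemma}{For bounded families,
\begin{itemize}
\item[(a)] $A_i\sim A_i^\flat$;
\item[(b)] if the formulas $C_{ij}$ contain no atoms then
$$\bigwedge_j(C_{ij}\rar A_{ij})\sim\bigwedge_{j:\,C_{ij}\ \rm true}A_{ij},
\qquad
\bigvee_j(C_{ij}\land A_{ij})\sim\bigvee_{j:\,C_{ij}\ \rm true}A_{ij}.$$
\end{itemize}}

\pf For (a), use induction on the bound on ranks. After the immediate
subformulas are flattened, it remains to merge one level of nested
conjunctions or disjunctions, and possibly to replace a singleton by its
element. For each of these operations, at most two applications of (E)
followed by at most two of (U) lead to a pair $+_wB$, $-_wB$. In (b), the
same steps lead to such a pair or to a false signed formula without atoms.
The Identity Lemma applies.\epf

\subsection{From Derivations to Refutations}\label{sec:upper}

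The class of formulas of depth less than $\lambda$ is closed under
regrouping, by the Simplification Lemma. It is also closed under modus
ponens. Indeed, suppose that $A$ and $A\rar G$ belong to it. To refute
$\{-_hG\}$, cut on $+_h(A\rar G)$ and apply (U) to that formula, obtaining
$-_hA$ or $+_hG$. So we only need to bound the depths of instances.

We first eliminate restrictors. Given a closed first-order $F$, let $F'$ be
the following implication, in which restrictors are treated as ordinary
predicate constants. Its antecedent is the conjunction of the formulas
$\forall x(R(x)\lor\neg R(x))$ for the restrictors $R$ in $F$. Its
consequent is $F$ with restricted quantifiers written out. By the
Simplification Lemma and induction on $F$, we have $\psi F'\sim\psi F$. If
$F$ is provable then so is $F'$.

If $F$ is sound then $F'$ is true in all Herbrand HT-interpretations.
Otherwise, after passing to the total interpretation if necessary, we would
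have an interpretation in which $F$ is false at $h$ and each restrictor has
the same extension at both worlds. Map atoms that begin with restrictors to
$\top$ or $\bot$ accordingly, and the other ground atoms to themselves. By
the Lifting Lemma, this instance of $F$ is not HT-valid.

Now let $F$ have no restrictors, and let $F^\circ$ be its instance under the
substitution that maps each ground atom to itself. If the values of $\psi$
have rank at most $r$ then
$$d(\psi F)\leq2r+d(F^\circ).$$
To see this, apply $\psi$ throughout a refutation. It maps the cases of a
signed formula onto the cases of its image, and the images of clashes are
handled by the Identity Lemma. The next lemma therefore gives the bounds on
depth in all three theorems.

\stmt{Depth Lemma}{Let $F$ be a closed first-order formula over $\Sigma$
without restrictors.
\begin{itemize}
\item[(a)] If $F$ is provable in $\HHT^2$ then $d(F^\circ)<\omega$.
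\item[(b)] If $F$ is provable in $\HHT^2+{}$DCA then $d(F^\circ)<\zeta$.
\item[(c)] If $\Sigma$ is countable and $F$ is true at $h$ in all Herbrand
HT-interpretations then $d(F^\circ)<\ck$.
\end{itemize}}

\pf Consider signed first-order sentences with names for the elements of an
algebra $\mathcal M$, identifying terms that have equal values. Define their
cases as in Section~\ref{sec:ht}, viewing quantifiers as conjunctions and
disjunctions over $\mathcal M$. Call a set $\Delta$ of signed sentences
{\sl open} if it contains no clash and no false signed equality. A
{\sl demand} is a condition of one of two forms, where $S$ is existential:
\begin{itemize}
\item if $S\in\Delta$ then some case of $S$ is included in $\Delta$;
\item if $\ov S\in\Delta$ then $\ov T\in\Delta$ for some $T\in C$, where $C$
is a given case of $S$.
\end{itemize}
If an open set meets all demands then its members are simultaneously true in
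an HT-interpretation on $\mathcal M$. Indeed, make an atom $p$ true at $w$
iff $+_vp\in\Delta$ for some $v\leq w$, and use induction on sentences.

(a) Let $\mathcal M$ be the ultrapower of the algebra of ground terms by a
nonprincipal ultrafilter on $\omega$; ``almost all'' refers to this
ultrafilter. Fix a representing sequence for each element. For a finite
$\Delta$, obtain $\Delta_n$ by replacing each name by the $n$-th term of its
sequence and applying $^\circ$. Call $\Delta$ {\sl large} if, for every
finite $k$, the set $\Delta_n$ fails to be $k$-refutable for almost all $n$.
A large set is open, since otherwise almost all $\Delta_n$ would be
0-refutable.

Any demand violated by a large set $\Delta$ is met by a large extension.
To see this, let $k_n$ be the greatest $k\leq n$ such that $\Delta_n$ is not
$k$-refutable. For each $k$, the number $k_n$ is defined and exceeds $k$ for
almost all $n$. When $k_n>0$, the application of (E) or (U) to $\Delta_n$
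that corresponds to the demand has a premise that is not
$(k_n-1)$-refutable. If the rule is (E) for a quantifier, then the terms
selecting these premises represent an element of $\mathcal M$, and we add
the corresponding case. Otherwise there are finitely many alternatives, and
we add the one selected for almost all $n$.

Suppose that $d(F^\circ)$ is not finite, so that $\{-_hF\}$ is large.
Restrict the signature to the finitely many symbols in the proof of $F$,
together with an object constant. Meeting demands one at a time, we build an
increasing sequence of large sets whose union meets all demands over the
countable subalgebra generated by the names introduced. Hence $F$ is false
at $h$ in an HT-interpretation on that subalgebra. Clark's axioms hold
there, since they are universal and hold for ground terms. All other
postulates of $\HHT^2$ are sound for first-order HT-interpretations on any
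universe. This contradicts the provability of $F$.

(c) Let $\Sigma_0$ consist of the symbols in $F$ and an object constant.
Call a ground term {\sl foreign} if its outermost symbol is not in
$\Sigma_0$. As a $\Sigma_0$-algebra, $\mathcal U$ is freely generated by the
foreign terms. Treating them as object constants changes $F^\circ$ only by
renaming atoms. We can therefore assume that $\Sigma$ is $\Sigma_0$ with a
finite or infinite sequence of additional object constants, so that its
syntax is primitive recursive.

We use Sch\"utte's search tree construction (see Pohlers 2009). Enumerate
all demands over $\mathcal U$, each infinitely often. A node of the tree is
a finite sequence of open sets that begins with $\{-_hF\}$. If the $i$-th
set violates the $i$-th demand, then the next set is one of the premises of
the corresponding rule. Otherwise the set is repeated. This tree is
primitive recursive. The union of an infinite branch would give a Herbrand
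countermodel to $F$, so the tree is well-founded.

If the tree is empty then $d(F^\circ)=0$. Otherwise, by induction on $\rho$,
the last set of a node of rank $\rho$ becomes $(1+\rho)$-refutable when
$^\circ$ is applied. The rank of the root is at most the order type of the
Kleene--Brouwer ordering of the tree, which is less than $\ck$.

(b) Use the same tree, over the given signature with finitely many function
constants. Code ground terms by numbers. For each fixed second-order
formula, truth in a Herbrand HT-interpretation is then expressible in
$\mathbf Z_2$, with predicate variables represented by pairs of sets. The
soundness of each step of the given proof of $F$ is provable in
$\mathbf Z_2$. Comprehension is justified by comprehension, choice by
selecting the witness with the least code, and DCA by induction on terms.
So $\mathbf Z_2$ proves that $F$ has no Herbrand countermodel.

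The construction of a countermodel from a branch is also available in
$\mathbf Z_2$, since it involves only the finitely many subformulas of $F$.
Thus $\mathbf Z_2$ proves that the tree is well-founded, and hence that its
Kleene--Brouwer ordering is a well-ordering. Placing the numbers that do not
code nodes after all nodes, we see that its order type is less than
$\zeta$.\epf

\subsection{From Refutations to Derivations}

\stmt{Uniformity Lemma}{If $d(G)$ is finite then $G$ is a regrouping of an
instance of a theorem of $\HHT$ without restrictors.}

\pf Take a signature with infinitely many predicate constants of each arity,
and with at least as many object constants as $G$ has subformulas. Let $a$
be one of these constants. A {\sl scheme} is a finite list of signed
first-order sentences that are not simultaneously true in any first-order
HT-interpretation. Consider a list $S_1,\dots,S_k$ of signed subformulas of
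$G$, with underlying formulas $A_1,\dots,A_k$. It {\sl matches} a scheme
with underlying formulas $F_1,\dots,F_k$ if corresponding signs and worlds
agree, and $\psi F_i\approx A_i$ for all $i$, for some substitution $\psi$
whose values are subformulas of $G$. We prove the following claim by
induction on $n$.

\begin{quote}
For every $k$ there is a finite set of schemes such that every list of
length $k$ whose members form an $n$-refutable set matches one of them.
\end{quote}

If the list contains a clash, use one propositional constant in the two
clashing positions and distinct constants elsewhere. If it contains
$+_w\bot$ or $-_w\top$, use $\bot$ or $a=a$ in that position and distinct
constants elsewhere.

Otherwise the refutation ends with a rule that has at least one premise. To
simplify notation, let $S_1$ be its principal formula. Write each premise as
the given list followed by one or two new members. By the induction
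hypothesis, the premises match schemes from a finite set that depends only
on $n$ and $k$. Divide the premises into non-empty classes, indexed by $j$,
according to a scheme that they match. If $A_1$ is an implication, let each
of the at most two premises form its own class.

Rename predicate constants so that the schemes of different classes share
none, and give each predicate constant a new variable $x$ as an additional
argument. Let $F_{ji}(x)$ be the resulting $i$-th formula for class $j$. Map
the object constants onto each class. The substitutions for the individual
premises then combine into one substitution $\psi$, such that
$\psi F_{ji}(\alpha)$ is a regrouping of the $i$-th formula of the premise
assigned to $\alpha$ in class $j$.

For $i\leq k$, define
$$F_i=\bigwedge_j\forall xF_{ji}(x)\ \hbox{ if $S_i$ has sign $+$},\qquad
F_i=\bigvee_j\exists xF_{ji}(x)\ \hbox{ if $S_i$ has sign $-$}.$$
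These are finite formulas. Every $\psi F_{ji}(\alpha)$ is a regrouping of
$A_i$, so $\psi F_i\approx A_i$. Moreover, if $F_i$ signed as $S_i$ is true,
then so is $F_{ji}(x)$ signed in the same way, for all $j$ and $x$. Define
$F^*$ by the table
$$
\begin{array}{ll}
S_1&F^*\\ \hline
+_w\cH^\lor&\bigvee_j\exists xF_{j,k+1}(x)\\
-_w\cH^\land&\bigwedge_j\forall xF_{j,k+1}(x)\\
-_w(A\rar B)&\bigwedge_jF_{j,k+1}(a)\rar\bigvee_jF_{j,k+2}(a)\\
+_w(A\rar B)&F_{1,k+1}(a)\rar F_{2,k+1}(a)\\
+_w\cH^\land\hbox{ or }-_w\cH^\lor\qquad&F_{1,k+1}(a).
\end{array}
$$
In the third row, each premise ends with $+_{w'}A$, $-_{w'}B$ in that order.
In the fourth, the first premise adds $-_{w'}A$ and the second adds
$+_{w'}B$. Replace $F_1$ by $F_1\land F^*$ if $S_1$ has sign $+$, and by
$F_1\lor F^*$ otherwise. In the first four rows $\psi F^*\approx A_1$, and
in the last row $\psi F^*$ is a regrouping of a member of $\cH$. So the
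instance of the new $F_1$ is still a regrouping of $A_1$.

The new list, with the signs of $S_1,\dots,S_k$, is a scheme. Indeed,
suppose its members are all true. Then $F^*$ signed as $S_1$ is true. In
each row of the table, this gives a class $j$ and a value of $x$ for which
the members of scheme $j$ beyond the first $k$ are true. The first $k$
members are true for every $j$ and $x$. Fixing the additional argument at
this value, we obtain an interpretation that makes all members of scheme $j$
true, which is impossible.

The new scheme is determined by the position and kind of the principal
formula and by the schemes of the classes. There are finitely many
possibilities for these, and the claim is proved.

Apply the claim to the list consisting of $-_hG$. It matches a scheme
$-_hF$. Then $\psi F\approx G$, and $F$ is provable in $\HHT$ by the
Completeness Theorem.\epf

The Main Theorem for First-Order Instances is now proved: (i) trivially
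implies (ii), Section~\ref{sec:upper} shows that (ii) implies (iii), and the
Uniformity Lemma shows that (iii) implies (i).

Infinite depth will be reduced to finite depth by one instance of
transfinite induction. Consider the signature with the function constants
$0$ and $s$, the ternary predicate constants {\it Add} and {\it Mul}, and
the unary predicate constant $P$. Let {\it Ar} be the conjunction of the
universal closures of
$$
\begin{array}{l}
\mathit{Add}(x,y,z)\lor\neg\mathit{Add}(x,y,z),\qquad
\mathit{Mul}(x,y,z)\lor\neg\mathit{Mul}(x,y,z),\\
\mathit{Add}(x,0,z)\lrar z=x,\qquad
\mathit{Add}(x,s(y),z)\lrar\exists u(\mathit{Add}(x,y,u)\land z=s(u)),\\
\mathit{Mul}(x,0,z)\lrar z=0,\qquad
\mathit{Mul}(x,s(y),z)\lrar\exists u(\mathit{Mul}(x,y,u)\land\mathit{Add}(u,x,z)).
\end{array}
$$
Let $\prec$ be a recursive well-ordering of the natural numbers, expressed
in the usual way by an arithmetical formula in these symbols. Write
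$\mathit{TI}(X)$ for
$$\forall x\big(\forall y(y\prec x\rar X(y))\rar X(x)\big)\rar\forall xX(x),$$
and let $F_\prec$ be $\mathit{Ar}\rar\mathit{TI}(P)$.

\stmt{Induction Lemma}{The formula $F_\prec$ is sound. If $\mathbf Z_2$
proves that $\prec$ is a well-ordering then $F_\prec$ is provable in
$\HHT^2+{}$DCA.}

\pf If {\it Ar} is true at a world $w$ of a Herbrand HT-interpretation, then
{\it Add} and {\it Mul}, and hence $\prec$, have their standard meanings at
all worlds $w'\geq w$. So $\mathit{TI}(P)$ is true at $w$, by induction
along $\prec$. Soundness follows by the Lifting Lemma.

For the second claim, note first that classical second-order logic with DCA,
Clark's axioms and {\it Ar} includes $\mathbf Z_2$, with addition and
multiplication represented by their graphs. It therefore proves
$\forall p\,\mathit{TI}(p)$. Apply the G\"odel--Gentzen negative translation
to this proof, and reason in $\HHT^2+{}$DCA under the assumption {\it Ar}.
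The translations of comprehension and DCA follow from these axioms
themselves. By the Completeness Theorem, first-order formulas all of whose
atoms are decidable obey classical logic. Hence {\it Ar}, Clark's axioms and
$y\prec x$ are equivalent to their translations. We obtain $\mathit{TI}(X)$
for every formula $X$ such that $\forall x(\neg\neg X(x)\rar X(x))$.

Assume the antecedent of $\mathit{TI}(P)$, and let $Z$ stand for
$\forall xP(x)$. The schema $\forall x\neg\neg F\rar\neg\neg\forall xF$ is
provable in $\HHT$ by the Completeness Theorem. It gives the antecedent of
$\mathit{TI}(\neg\neg P)$. Hence $\forall x\neg\neg P(x)$, and by the same
schema, $\neg\neg Z$. The first of the axioms~(\ref{ax}) now gives
$\forall x(P(x)\lor(P(x)\rar Z))$, so that
$$\forall x\exists y\big((y=0\land P(x))\lor(y\neq0\land(P(x)\rar Z))\big).$$
By comprehension and choice, take a function $f$ that selects such a $y$,
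and let $X(x)$ be $f(x)=0$. All atoms in $\mathit{TI}(X)$ are decidable, so
we may use this formula classically. Either $\forall xX(x)$, and then $Z$;
or there is an $x$ such that $\neg X(x)$ and $X(y)$ for all $y\prec x$. In
the second case $P(y)$ for all $y\prec x$, and hence $P(x)$. Since
$\neg X(x)$ gives $P(x)\rar Z$, we obtain $Z$ again.\epf

\stmt{Reduction Lemma}{If $d(G)$ is less than the order type of $\prec$ then
$F_\prec$ has an instance $A$ such that $d(A\rar G)$ is finite.}

\pf For a finite set $\Gamma$ of signed subformulas of $G$, let
$\Phi_\Gamma$ be $X_\Gamma\rar Y_\Gamma$, where
$$
\begin{array}{l}
X_\Gamma=(\{B:+_hB\in\Gamma\}\cup\{\neg B:-_tB\in\Gamma\})^\land,\\
Y_\Gamma=(\{B:-_hB\in\Gamma\}\cup\{\neg B:+_tB\in\Gamma\})^\lor.
\end{array}
$$
Let $|n|$ be the order type of the predecessors of $n$ under $\prec$, and
let $B_n$ be the conjunction of the formulas $\Phi_\Gamma$ for all
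$|n|$-refutable $\Gamma$. The family $(B_n)$ is bounded. Let $A$ be the
instance of $F_\prec$ in which $P(s^n(0))$ is replaced by $B_n$, and the
atoms with {\it Add} and {\it Mul} by their standard truth values $\top$,
$\bot$. By the Simplification Lemma, $A\sim A'$, where $A'$ is
$$\bigwedge_n\Big(\bigwedge_{m\prec n}B_m\rar B_n\Big)\rar\bigwedge_nB_n.$$
It suffices to refute $\{+_wA',-_wG\}$ with finite height, for each $w$.
Apply (U) to $+_wA'$ at the world $w$.

One premise contains $+_w\bigwedge_nB_n$. Choose $n$ with $|n|=d(G)$. Two
applications of (U) give $+_w\Phi_{\{-_hG\}}$, which is
$+_w(\top\rar\{G\}^\lor)$. One more (U), one (E) and the Identity Lemma
finish this branch.

In the other premise, four applications of (E) lead to sets containing
\begin{equation}\label{prog}
+_v\bigwedge_{m\prec n}B_m,\qquad+_uX_\Gamma,\qquad-_uY_\Gamma,
\end{equation}
where $v\leq u$ and $\Gamma$ is $|n|$-refutable. We show that these sets are
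uniformly refutable. For a signed subformula $S$ of $G$, let $S^u$ be $S$
with its world $w'$ replaced by $\max(w',u)$, and define $S_u$ by
$$(\pm_hB)_u=\pm_uB,\qquad(\pm_tB)_u=\mp_u\neg B.$$
The sets
\begin{equation}\label{pair}
\{S_u,\ov{S^u}\},\qquad\{\ov{S_u},S^u\}
\end{equation}
are uniformly refutable. Indeed, each has one of the forms
$\{+_uB,-_uB\}$, $\{+_u\neg B,+_tB\}$, $\{-_u\neg B,-_tB\}$, and the
Identity Lemma applies after at most one rule. For $S\in\Gamma$, one
application of (U) adds $S_u$ to~(\ref{prog}). A cut, using~(\ref{pair}),
then adds $S^u$.

If $\Gamma$ contains a clash $S$, $T$, then add $S^u$ and $T^u$, which form
a clash as well. Otherwise, let $S$ be the principal formula of the last
rule in an $|n|$-refutation of $\Gamma$. Add $S^u$ and apply the same rule
to it. This is possible because the operation $T\mapsto T^u$ maps the cases
of an existential signed formula onto the cases of its image. Each resulting
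branch corresponds to a premise $\Gamma'$ of the original rule, and contains
$T^u$ for all $T\in\Gamma'\setminus\Gamma$.

The set $\Gamma'$ is $|m|$-refutable for some $m\prec n$. So two
applications of (U) add $+_v\Phi_{\Gamma'}$. Apply (U) to this formula at
the world $u$, obtaining $-_uX_{\Gamma'}$ or $+_uY_{\Gamma'}$, and then
apply (E). Each branch now contains $\ov{T_u}$ for some $T\in\Gamma'$. The
formula $T^u$ is either present already or can be added as above. The branch
is then refuted by~(\ref{pair}).

The number of steps and the ranks of the cuts do not depend on $n$ or
$\Gamma$, so the Cut Lemma completes the proof.\epf

Suppose that $d(G)<\ck$. Choose a recursive well-ordering $\prec$ of order
type greater than $d(G)$. If $d(G)<\zeta$, choose it to be primitive
recursive and provably a well-ordering in $\mathbf Z_2$. Take $A$ from the
Reduction Lemma. By the Uniformity Lemma, $A\rar G$ is a regrouping of an
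instance of a theorem of $\HHT$. Hence $G$ is derivable from that theorem
and $F_\prec$. In view of the Induction Lemma, this completes the proofs of
the Main Theorem for $\HHT^2+{}$DCA and of part~(a) of the Main Theorem for
Sound Formulas.

\subsection{Signatures of Arbitrary Cardinality}

It remains to prove part~(b) of the last theorem. We combine a Hanf number
argument with the familiar failure of distributive laws under forcing (see
Jech 2003). Replacing $F$ by the formula $F'$ of Section~\ref{sec:upper}, we
can assume that there are no restrictors, so that soundness means the
absence of Herbrand countermodels. As in the proof of the Depth Lemma,
whether $F$ is sound over $\Sigma$ depends only on $F$, the finite signature
$\Sigma_0$, and the number $\kappa$ of foreign terms.

If $F$ is sound for an infinite $\kappa$, then it is sound for every
$\kappa'\geq\kappa$. Indeed, view a countermodel for $\kappa'$ as a
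classical structure with two relations for each predicate constant of
$\Sigma_0$. Take an elementary substructure of cardinality $\kappa$ that
contains $\kappa$ foreign terms. Together with $f(\alpha_1,\dots,\alpha_n)$,
where $f\in\Sigma_0$, it contains all $\alpha_i$. It is therefore freely
generated by its foreign terms, and gives a countermodel for $\kappa$.

Up to renaming, there are countably many pairs $F$, $\Sigma_0$. So there is
an infinite cardinal $\mu$ such that each formula sound for some infinite
$\kappa$ is sound for some infinite $\kappa\leq\mu$. Consider the formula
\begin{equation}\label{wem}
\bigvee_{X\subseteq\mu^+}\Big(\bigwedge_{i\in X}\neg\neg p_i\land
\bigwedge_{i\in\mu^+\setminus X}\neg p_i\Big).
\end{equation}
It is HT-valid: take $X=\{i:p_i\in I^t\}$.

Force with the partial functions from $\mu^+$ to $\{0,1\}$ of cardinality at
most $\mu$. This adds a new subset $X^*$ of $\mu^+$, but no new subsets of
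$\mu$. Hence it adds no countermodels for any $\kappa\leq\mu$. The argument
with elementary substructures holds in the extension too, so every formula
sound over a signature of the ground model remains sound over it. Regrouping
and modus ponens preserve HT-validity in the extension. Thus every formula
derivable from sound first-order formulas in the ground model is HT-valid in
the extension.

But formula~(\ref{wem}), as formed in the ground model, has no disjunctive
term for $X^*$. It is false when $I^h=I^t=\{p_i:i\in X^*\}$. Consequently it
is not derivable.

\section{Conclusion}

When instances are defined for quantifiers over functions, two theorems of
$\HHT^2$ and modus ponens axiomatize the infinitary logic of here-and-there.
With first-order instances, regrouping and modus ponens, the reach of the
systems of Harrison et al.~(2016) is described exactly by the bounds $\omega$
and $\zeta$ on depth.

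As in their paper, what is finite is the proof, not the substitution. The
substitutions in the main theorem are constructed from the fact that $G$ is
HT-valid, and they use sets of constants larger than the set of subformulas
of $G$. The theorem does not provide a procedure for recognizing HT-validity.

Sound first-order formulas over signatures of arbitrary cardinality do not
give all HT-valid formulas. We do not know an exact description of the
formulas that they do give.

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}

\item {\sc Fandinno, J. and Lifschitz, V.} 2023. Omega-completeness of the
logic of here-and-there and strong equivalence of logic programs. In
{\em Proceedings of the International Conference on Principles of Knowledge
Representation and Reasoning (KR)}.

\item {\sc Fandinno, J. and Lifschitz, V.} 2025. Deductive systems for logic
programs with counting. arXiv:2511.19565.

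\item {\sc Gebser, M., Harrison, A., Kaminski, R., Lifschitz, V., and
Schaub, T.} 2015. Abstract Gringo. {\em Theory and Practice of Logic
Programming 15}, 449--463.

\item {\sc Harrison, A., Lifschitz, V., and Michael, J.} 2016. Proving
infinitary formulas. arXiv:1608.01626.

\item {\sc Harrison, A., Lifschitz, V., Pearce, D., and Valverde, A.} 2017.
Infinitary equilibrium logic and strongly equivalent logic programs.
{\em Artificial Intelligence 246}, 22--33.

\item {\sc Harrison, A., Lifschitz, V., and Truszczynski, M.} 2015. On
equivalence of infinitary formulas under the stable model semantics.
{\em Theory and Practice of Logic Programming 15}, 18--34.

\item {\sc Jech, T.} 2003. {\em Set Theory}, third edition. Springer.

\item {\sc Kalm\'ar, L.} 1935. \"Uber die Axiomatisierbarkeit des
Aussagenkalk\"uls. {\em Acta Scientiarum Mathematicarum 7}, 222--243.

\item {\sc Karp, C.} 1964. {\em Languages with Expressions of Infinite
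Length}. North-Holland.

\item {\sc Lifschitz, V.} 2021. Here and there with arithmetic.
arXiv:2108.03187.

\item {\sc Lifschitz, V., Pearce, D., and Valverde, A.} 2007. A
characterization of strong equivalence for logic programs with variables. In
{\em Proceedings of the International Conference on Logic Programming and
Nonmonotonic Reasoning (LPNMR)}, 188--200.

\item {\sc Pearce, D., de Guzm\'an, I.~P., and Valverde, A.} 2000. A tableau
calculus for equilibrium entailment. In {\em Proceedings of TABLEAUX},
352--367.

\item {\sc Pohlers, W.} 2009. {\em Proof Theory: The First Step into
Impredicativity}. Springer.

\item {\sc Rathjen, M.} 1999. The realm of ordinal analysis. In {\em Sets
and Proofs}. Cambridge University Press, 219--279.

\item {\sc Tait, W.} 1968. Normal derivability in classical logic. In
{\em The Syntax and Semantics of Infinitary Languages}. Springer, 204--236.

\item {\sc Truszczynski, M.} 2012. Connecting first-order ASP and the logic
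FO(ID) through reducts. In {\em Correct Reasoning: Essays on Logic-Based AI
in Honor of Vladimir Lifschitz}. Springer, 543--559.

\end{list}

\end{document}
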